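# Path-wise Tracking Without Noise Decoupling: A Zero–One Law for a Class of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when causal feedback can keep the output of a stochastic system arbitrarily close to any continuous reference, at all times and for almost every realisation of the noise. We give a necessary and sufficient condition for multivariable Itô systems with one Brownian motion and a linear output. The coefficients are assumed Lipschitz in the state, uniformly in the input. Up to bounded terms, the drift is assumed odd and the diffusion of the output odd or even. No relative degree, triangular structure or noise decoupling is required, and the input may enter the diffusion. We introduce a stochastic strongly reachable subspace and prove a dichotomy. If it is mapped onto the output space, a piecewise-constant state feedback keeps the tracking error in any prescribed funnel with probability one. Otherwise there is a ramp for which the best achievable probability of tracking vanishes with the tolerance. The same subspace defines a zero dynamics, which can be trivial even when the usual one is unstable. We also prove almost sure tracking for Lipschitz, input-affine stochastic normal forms of relative degree at least two with the input in the diffusion.

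## I. Introduction

For deterministic linear systems, the ability to follow arbitrary references is a geometric property. It holds exactly when the output map sends the strongly reachable subspace onto the output space. This subspace comes from the theory of conditioned invariance [1], [2] and is closely tied to high-gain feedback [3]. For nonlinear systems, triangular conditions under which disturbances can be almost decoupled from the output were given in [4]. Tracking within a prescribed error funnel was introduced in [5].

Mellone and Scarciotti [6], [7] posed the corresponding *path-wise* problem for stochastic systems, in which individual trajectories are controlled instead of their statistics. In [7] they defined a stochastic relative degree and a normal form, and approximated a non-causal noise-cancelling law by an impulsive controller. Their design has two structural restrictions. The noise must not appear in the derivatives of the output before the input does [7, Remark 1]. The input must not enter the diffusion, since each correction would then inject fresh noise [7, Section V-C]. This leaves open which systems admit path-wise control at all.

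Other parts of the stochastic literature address different questions. Backstepping designs such as [8] start from a triangular structure. Controllability of linear Itô systems was studied in [9], [10], [11], and has recently been classified for square-integrable controls by Lü and Wang [12]. Those results concern the state at a terminal time, and every property in [12] needs an input direction that injects no noise. To our knowledge, no necessary and sufficient condition for path-wise tracking has been published, even for linear systems with multiplicative noise.

The contributions of this paper are as follows. The first three hold for one Brownian motion and a linear output, under the Lipschitz and symmetry hypotheses of Section II.

1. We characterise almost sure tracking in arbitrary funnels by the condition $C\mathcal S^*=\mathbb R^p$, where $\mathcal S^*$ is a subspace determined by the coefficients (Theorem 1). For systems that are linear up to bounded terms, it is computed in at most $n$ steps of linear algebra.
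2. We show that the noise decoupling condition can be replaced by boundedness of the diffusion of the output alone (Corollary 1).
3. We show that the component of the state in $\mathcal S^*$ can be assigned in probability during tracking. Only the quotient by $\mathcal S^*$ needs a stability hypothesis (Theorem 2).
4. We solve the problem for the normal form of [7] with the input in the diffusion, when this form is Lipschitz, affine in the input and of relative degree at least two (Theorem 3).

The proofs draw on three existing ideas. Periodic correction of the state is taken from [7]. The successive enlargement of a family of fast motions is the saturation method of Jurdjevic and Kupka [13]. Running a stochastic integral quickly and stopping it at the desired value goes back to Dudley [14]. We combine them so that the noise steers the internal variables while the output stays still, and prove that this exhausts the possibilities for tracking. The results are structural: no bound is placed on the input amplitude or the switching rate.

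Section II states the problem and Section III constructs $\mathcal S^*$. Section IV builds the controllers used in Section V to prove the main results. Section VI gives examples and Section VII concludes. The more technical proofs are in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and $|z|_{\mathcal S}$ is the distance from $z$ to the subspace $\mathcal S$. The coordinate vectors are $e_i$. We often use the fact that, in finite dimension, a seminorm is bounded by a multiple of any seminorm whose kernel is contained in its own. A process is *bounded in probability* if $\sup_{t\ge0}\mathbb P(|x_t|>M)\to0$ as $M\to\infty$.

## II. Preliminaries

Let $W_t$ be a scalar Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Consider the Itô system

$$dx_t=F(x_t,u_t)\,dt+L(x_t,u_t)\,dW_t,\qquad y_t=Cx_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^q$, $y_t\in\mathbb R^p$ and $F,L$ continuous. Set $\mathcal K=\ker C$, and scale the output so that $\|C\|\le1$.

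**Assumption 1.** There is $\kappa$ such that, for all $x,x',u$,
$$|F(x,u)-F(x',u)|+|L(x,u)-L(x',u)|\le\kappa|x-x'|.$$

**Assumption 2.** The functions
$$|F(x,u)+F(-x,-u)|\quad\text{and}\quad\min_{\pm}|CL(x,u)\pm CL(-x,-u)|$$
are bounded on $\mathcal K\times\mathbb R^q$.

No symmetry is imposed on the components of $L$ that $C$ does not see. For an input-affine system, Assumption 1 requires constant input vector fields. State-dependent gains are treated in Section V-B.

A control is *admissible* if it is progressively measurable and (1) has a continuous adapted solution. A *hybrid controller* holds the input constant between switching times, which almost surely do not accumulate. It selects these times and values by Borel rules from the past of the state. It does not measure $W_t$ and uses no impulses. Its closed-loop solution is obtained by concatenating solutions of Lipschitz equations.

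We shall start controllers at finite stopping times, with parameters known at those times. Their estimates then hold conditionally on the past, by the strong Markov property of $W_t$.

**Problem 1.** *(Path-wise Tracking)* For every initial state $x_0$, every continuous reference $y_R:\mathbb R_{\ge0}\to\mathbb R^p$ and every continuous $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ with $|Cx_0-y_R(0)|<\psi(0)$, find a hybrid controller such that

$$\mathbb P\big(|y_t-y_R(t)|<\psi(t)\ \text{ for all }t\ge0\big)=1.\tag{2}$$

Since $\psi$ may tend to zero, this includes almost sure asymptotic tracking at any prescribed rate.

Besides standard Itô calculus, we use the following case of the Chung–Fuchs theorem [15]. A random walk with independent, identically distributed, centred, nondegenerate Gaussian steps in dimension one or two almost surely visits every open ball.

## III. The Stochastic Strongly Reachable Subspace

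In this section we construct the object that takes the place of the relative degree.

**Definition 1.** *(Conditioned Invariance)* A subspace $\mathcal S$ is *conditioned invariant* for (1) if there is $K$ such that

$$|F(x,u)|_{\mathcal S}+|L(x,u)|_{\mathcal S}^2\le K\big(1+|L(x,u)|^2_{\mathcal S+\mathcal K}\big)\tag{3}$$

for all $x\in\mathcal S\cap\mathcal K$ and $u\in\mathbb R^q$.

Thus any fast motion across $\mathcal S$ is accompanied by comparably strong noise in the output, in directions outside $C\mathcal S$.

We associate two projections with any subspace $\mathcal R$. Choose $\mathcal N_0\subset\mathcal K$ with $\mathcal R\oplus\mathcal N_0=\mathcal R+\mathcal K$, and $\mathcal N\supset\mathcal N_0$ with $\mathcal R\oplus\mathcal N=\mathbb R^n$. Let $Q$ project onto $\mathcal R$ along $\mathcal N$, and let $P=I-Q$. Then $\ker CP=\mathcal R+\mathcal K\supset\mathcal K$, so for some $c_1$

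$$|CPz|+|CQz|\le c_1|Cz|\qquad\text{for all }z.\tag{4}$$

**Lemma 1.** Let Assumption 2 hold and suppose that $\mathcal R$ is not conditioned invariant. Then there are $w_k\in\mathcal R\cap\mathcal K$, $u_k\in\mathbb R^q$, $\lambda_k\to\infty$, $\mu\in\mathcal N$ and $\sigma_\pm\in\mathcal N\cap\mathcal K$ such that

$$\frac{PF(\pm w_k,\pm u_k)}{\lambda_k}\to\pm\mu,\qquad\frac{PL(\pm w_k,\pm u_k)}{\sqrt{\lambda_k}}\to\sigma_\pm,\tag{5}$$

and $|\mu|+|\sigma_+|^2+|\sigma_-|^2=1$. Every conditioned invariant subspace containing $\mathcal R$ contains $\mu$, $\sigma_+$ and $\sigma_-$.

*Proof.* Choose $(w_k,u_k)$ violating (3) with $\mathcal S=\mathcal R$ and $K=k$. Write $F_k^\pm,L_k^\pm$ for the values of $F,L$ at $\pm(w_k,u_k)$, and set
$$\lambda_k=|PF_k^+|+|PL_k^+|^2+|PL_k^-|^2.$$
As $|Pz|\ge|z|_{\mathcal R}$, we have $\lambda_k\to\infty$ and $|L_k^+|^2_{\mathcal R+\mathcal K}=o(\lambda_k)$. Assumption 2 gives
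$$F_k^-=-F_k^++O(1),\qquad|L_k^-|_{\mathcal R+\mathcal K}\le|L_k^+|_{\mathcal R+\mathcal K}+O(1).$$
Passing to a subsequence yields (5) and the normalisation. Moreover, $\sigma_\pm\in\mathcal N\cap(\mathcal R+\mathcal K)=\mathcal N_0$.

Let $\mathcal S\supset\mathcal R$ satisfy (3). Then $|F_k^\pm|_{\mathcal S}+|L_k^\pm|_{\mathcal S}^2=o(\lambda_k)$. Since $|Pz|_{\mathcal S}=|z|_{\mathcal S}$, the limits in (5) lie in $\mathcal S$. ∎

In the situation of Lemma 1, we call $\mathcal R^+=\mathcal R\oplus\mathcal Z$ an *enlargement* of $\mathcal R$, where

$$\mathcal Z=\begin{cases}\operatorname{span}\{\mu\}&\text{if }\sigma_+=\sigma_-=0,\\ \operatorname{span}\{\sigma_+,\sigma_-\}&\text{otherwise.}\end{cases}$$

**Proposition 1.** Under Assumption 2 there is a smallest conditioned invariant subspace $\mathcal S^*$. It is obtained from $\{0\}$ by at most $n$ enlargements.

*Proof.* Each enlargement increases the dimension, so the procedure ends at a conditioned invariant subspace. By Lemma 1 and induction, every subspace produced lies in every conditioned invariant subspace. ∎

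We call $\mathcal S^*$ the *stochastic strongly reachable subspace*. For an important class of systems it has a finite algebraic description.

**Proposition 2.** Suppose that $F(x,u)-Ax-Bu$ and $L(x,u)-Dx-Gu$ are bounded on $\mathcal K\times\mathbb R^q$, for some matrices $A,B,D,G$. Then Assumption 2 holds and $\mathcal S^*=\mathcal S_n$, where $\mathcal S_0=\{0\}$ and

$$\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{Ax+Bu,\ Dx+Gu\ :\ x\in\mathcal S_k\cap\mathcal K,\ Dx+Gu\in\mathcal S_k+\mathcal K\}.\tag{6}$$

*Proof.* Assumption 2 is immediate. Bounded terms only change the constant in (3), so we may take $F$ and $L$ linear. Then (3) is equivalent to the implication
$$L(x,u)\in\mathcal S+\mathcal K\ \Longrightarrow\ F(x,u),\,L(x,u)\in\mathcal S$$
on $(\mathcal S\cap\mathcal K)\times\mathbb R^q$. One direction follows by scaling $(x,u)$. For the other, comparison of kernels gives $|F|_{\mathcal S}+|L|_{\mathcal S}\le c|L|_{\mathcal S+\mathcal K}$. The sequence (6) is stationary after at most $n$ steps, and its limit is the smallest subspace satisfying the implication. ∎

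When $D=0$ and $G=0$, (6) is the deterministic algorithm for the strongly reachable subspace [2].

## IV. Idealistic and Practical Control Along a Subspace

We now show that the state can be moved almost instantaneously along $\mathcal S^*$, without large excursions of the output.

**Definition 2.** *(Steerability)* A subspace $\mathcal R$ is *steerable* if there is a constant $c$ with the following property. For every $\delta\in(0,1)$ there is a hybrid controller, Borel in the parameters $(x_0,v)\in\mathbb R^n\times\mathcal R$, which terminates at a stopping time $\tau\le\delta$ and achieves

$$|x_\tau-x_0-v|\le\delta,\qquad\sup_{t\le\tau}|C(x_t-x_0)|\le c|Cv|+\delta\tag{7}$$

with probability at least $1-\delta$, for every $(x_0,v)$.

We call this controller a *manoeuvre* with displacement $v$ and accuracy $\delta$. It *succeeds* if (7) holds. When $v=0$ we always take $\tau=0$. In particular, $\{0\}$ is steerable.

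### A. Emulation of the idealistic dynamics

If the component of the state in $\mathcal R$ could be set to a deterministic function $\zeta(t)$, with input $\bar u(t)$, we would obtain the *idealistic trajectory* $\bar x_t=\zeta(t)+\eta_t$, where

$$d\eta_t=PF(\zeta(t)+\eta_t,\bar u(t))\,dt+PL(\zeta(t)+\eta_t,\bar u(t))\,dW_t,\qquad\eta_0=Px_0.\tag{8}$$

Let $\mathcal R$ be steerable. Take $h<1/3$ and a partition $0=t_0<\dots<t_J=T$ whose cells $[t_j,t_{j+1})$ have lengths in $[h/3,h]$. The last cell is taken closed. Assume that:

- on each cell, $\bar u$ is constant and $\zeta$ is continuous with oscillation at most $\omega$;
- $C\zeta$ is continuous on $[0,T]$, and $C\zeta(0)=CQx_0$.

The *emulating controller* performs at each $t_j$, $j<J$, a manoeuvre with accuracy $h^2$ and displacement $v_j=\zeta(t_j)-Qx_{t_j}$. It then holds the input $\bar u(t_j)$ for the rest of the cell. Let $H$ be the union of the holding intervals and set

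$$\Delta=\sup_{t\le T}|C(x_t-\bar x_t)|+\max_{j\le J}|Px_{t_j}-\eta_{t_j}|+\sup_{t\in H}|x_t-\bar x_t|.$$

**Lemma 2.** Let $F,L$ be Lipschitz in $x$, uniformly for $u$ in bounded sets. For all $\rho,\varepsilon>0$ there is $h_0>0$ such that $\mathbb P(\Delta>\varepsilon)\le\varepsilon$ whenever $T,|x_0|,|\zeta|,|\bar u|\le\rho$ and $h+\omega\le h_0$.

The proof is in Appendix A.

### B. Steering along $\mathcal S^*$

Lemma 2 turns the vectors of $\mathcal R\cap\mathcal K$ into additional inputs. We use them to generate the limits in (5).

**Proposition 3.** Under Assumptions 1 and 2, $\mathcal S^*$ is steerable.

*Proof.* By Proposition 1, it suffices to show that an enlargement $\mathcal R^+=\mathcal R\oplus\mathcal Z$ of a steerable $\mathcal R$ is steerable. Fix $\gamma\in(0,1)$ and an integer $\rho\ge1$. Consider $|x_0|\le\rho$ and $v\in\mathcal R^+$ such that $z=Pv\in\mathcal Z$ satisfies $|z|\le\rho$.

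*Step 1: the limit motion.* Given a Brownian motion $B$ and a deterministic sign $\varsigma(s)\in\{+1,-1\}$, let
$$dY_s=\varsigma(s)\mu\,ds+\sigma_{\varsigma(s)}\,dB_s,\qquad Y_0=0.$$
We claim that there are a choice of $\varsigma$ and a multiple $\Theta$ of $\gamma$, with $\Theta$ independent of $z$, such that the following holds with probability at least $1-\gamma$. For some multiple $s^*\le\Theta$ of $\gamma$,

$$|Y_{s^*}-z|\le\gamma,\qquad\sup_{s\le s^*}|CY_s|\le|Cz|+\gamma.\tag{9}$$

If $\sigma_\pm=0$, then $|\mu|=1$ and $z$ is a multiple of $\mu$. Take $\varsigma$ constant, so that $Y$ moves towards $z$, and take $s^*=\gamma\lfloor|z|/\gamma\rfloor$.

Otherwise, let $\varsigma$ change sign at every multiple of $\gamma$. Since $C\sigma_\pm=0$, we have $|CY_s|\le\gamma$ for all $s$. The sequence $Y_{2j\gamma}$ is a centred Gaussian random walk in $\mathcal Z$, with step covariance $\gamma(\sigma_+\sigma_+^\top+\sigma_-\sigma_-^\top)$. This is nondegenerate on $\mathcal Z$, and $\dim\mathcal Z\le2$. Cover the ball of radius $\rho$ in $\mathcal Z$ by finitely many open balls of radius $\gamma/2$. By the Chung–Fuchs theorem, for large $\Theta$ the walk visits all of them by time $\Theta$ with probability at least $1-\gamma$. This proves the claim.

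*Step 2: the idealistic motion.* In (8) take
$$T=\Theta/\lambda_k,\qquad\zeta(t)=Qx_0+\varsigma(\lambda_kt)w_k,\qquad\bar u(t)=\varsigma(\lambda_kt)u_k,$$
with left limits at $T$. Note that $C\zeta$ is constant. Put $B_s=\sqrt{\lambda_k}\,W_{s/\lambda_k}$ and $X_s=\eta_{s/\lambda_k}-Px_0$. Then
$$dX=\frac{PF(x_0+X+\varsigma w_k,\varsigma u_k)}{\lambda_k}\,ds+\frac{PL(x_0+X+\varsigma w_k,\varsigma u_k)}{\sqrt{\lambda_k}}\,dB.$$
By Assumption 1 and (5), these coefficients differ from those of $Y$ by at most $\epsilon_k(1+\rho+|X|)$, where $\epsilon_k\to0$. The inequalities of Doob and Gronwall give $\mathbb E\sup_{s\le\Theta}|X_s-Y_s|^2\to0$, uniformly in $x_0$ and $z$. Fix $k$ such that $T\le\gamma$ and $\mathbb P(\sup|X-Y|>\gamma)\le\gamma$.

*Step 3: the practical motion.* With $k$ fixed, apply Lemma 2 with $\omega=0$. Use a uniform partition containing the multiples of $\gamma/\lambda_k$, so fine that $\mathbb P(\Delta>\gamma)\le\gamma$. Interrupt the emulating controller at the first partition point $\tau'$ at which

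$$|P(x_{\tau'}-x_0)-z|\le3\gamma,\tag{10}$$

or at $T$ if there is none.

Outside an event of probability $3\gamma$, the inequality in (10) holds at time $s^*/\lambda_k$. Hence $\tau'\le s^*/\lambda_k$ and (10) holds. Since $C(\bar x_t-x_0)=CX_{\lambda_kt}$, (9) also gives
$$|C(x_t-x_0)|\le|Cz|+3\gamma\qquad\text{for }t\le\tau'.$$

Finish with a manoeuvre along $\mathcal R$, with accuracy $\gamma$ and displacement $v'=Q(x_0+v-x_{\tau'})$. If it succeeds, the final state is within $4\gamma$ of $x_0+v$, by (10). Moreover, (4) gives
$$|Cz|\le c_1|Cv|,\qquad|Cv'|\le c_1(|Cv|+|Cz|+3\gamma).$$
The output therefore stays within $c'(|Cv|+\gamma)$ of $Cx_0$, where $c'$ depends only on $c$ and $c_1$.

The whole operation lasts at most $2\gamma$ and fails with probability at most $4\gamma$. To meet Definition 2, take $\gamma=\delta/\max\{4,c'\}$ and let $\rho$ be the least positive integer bounding $|x_0|$ and $|Pv|$. All choices are Borel in $(x_0,v)$, and only finitely many manoeuvres along $\mathcal R$ are used. ∎

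## V. Path-wise Output Tracking

We can now state the main result.

**Theorem 1.** Consider system (1) under Assumptions 1 and 2.

1. If $C\mathcal S^*=\mathbb R^p$, then Problem 1 is solvable.
2. If $C\mathcal S^*\ne\mathbb R^p$, then for every $x_0$ there are a ramp $y_R(t)=Cx_0+tw$ and a constant $K'$ such that
$$\mathbb P\big(|y_t-y_R(t)|<\varepsilon\ \text{ for all }t\in[0,1]\big)\le K'\varepsilon^{1/6}$$
for every admissible control and every sufficiently small $\varepsilon>0$.

In particular, Problem 1 is solvable if and only if $C\mathcal S^*=\mathbb R^p$.

*Proof. Sufficiency.* Replacing $\psi$ by its running minimum, we may assume that it is nonincreasing. Let $P,Q$ be the projections associated with $\mathcal S^*$. Since $\mathcal S^*+\mathcal K=\mathbb R^n$, we have $CP=0$ and $CQ=C$. Choose a continuous $\zeta_R:\mathbb R_{\ge0}\to\mathcal S^*$ with $C\zeta_R=y_R$, and fix $T>0$.

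The controller consists of successive *attempts*, numbered $i=1,2,\dots$. The first starts at time zero. Suppose that attempt $i$ starts at a stopping time $s$ at which
$$\alpha=|y_s-y_R(s)|/\psi(s)<1.$$
Let $s'$ be the first multiple of $T$ strictly after $s$. On $[s,s']$, run the emulating controller of $\mathcal S^*$ with $\bar u=0$ and

$$\zeta(t)=\zeta_R(t)+\frac{s'-t}{s'-s}\,\frac{\psi(t)}{\psi(s)}\,\big(Qx_s-\zeta_R(s)\big).\tag{11}$$

Then $\zeta(s)=Qx_s$, and the idealistic output $C\zeta$ satisfies $|C\zeta(t)-y_R(t)|\le\alpha\psi(t)$.

Let $\varepsilon_i$ be the largest power of $1/2$ not exceeding $\min\{2^{-i},(1-\alpha)\psi(s')/5\}$. By Proposition 3 and Lemma 2, a sufficiently fine partition gives $\Delta\le\varepsilon_i$ with conditional probability at least $1-\varepsilon_i$. Its mesh can be chosen in a Borel way from $s'-s$, $\varepsilon_i$, an integer bound on the data and the modulus of continuity of $\zeta$.

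The attempt is *aborted* as soon as
$$|y_t-y_R(t)|=\tfrac12(1+\alpha)\psi(t).$$
The next attempt starts at that time, or at $s'$ if there is no abort. In either case the error has remained strictly inside the funnel, so the construction can continue.

An attempt with $\Delta\le\varepsilon_i$ is not aborted. Hence attempt $i$ is aborted with probability at most $2^{-i}$. By the Borel–Cantelli lemma, almost surely only finitely many attempts are aborted. The starting times therefore tend to infinity. Each attempt has finitely many switches, so we have a hybrid controller satisfying (2).

*Necessity.* Let $\Pi$ and $\Gamma$ be the orthogonal projections onto $(\mathcal S^*)^\perp$ and $(C\mathcal S^*)^\perp$. Then $\ker\Gamma C=\mathcal S^*+\mathcal K$ and $|\Gamma Cz|\le|\Pi z|$. The set
$$\mathcal D=\{x:\ |\Pi(x-x_0)|\le1,\ |C(x-x_0)|\le2\}$$
lies within a bounded distance of $\mathcal S^*\cap\mathcal K$. By (3) and Assumption 1, there is $K$ such that

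$$|\Pi F|+|\Pi L|^2\le K(1+\nu)\quad\text{on }\mathcal D\times\mathbb R^q,\qquad\nu=|\Gamma CL|^2.\tag{12}$$

Take a unit vector $e\perp C\mathcal S^*$ and set $w=(K+2)e$. Let $T=\varepsilon^{1/3}$, with $\varepsilon$ so small that $(K+2)T\le1$ and $4K\varepsilon\le1$. Let $\tau$ be the first time at which $t=T$, or $|y_t-y_R(t)|=\varepsilon$, or $|\Pi(x_t-x_0)|=1$. Up to $\tau$ the state lies in $\mathcal D$.

Apply Itô's formula to $|\Gamma(y_t-y_R(t))|^2$. Using (12), we obtain
$$\mathbb E\int_0^\tau\nu\,dt\le\varepsilon^2+2\varepsilon\Big((2K+2)T+K\,\mathbb E\int_0^\tau\nu\,dt\Big).$$
Here we first stop also when $\int\nu\,dt$ reaches a finite level, so that the last term can be absorbed on the left. Letting the level tend to infinity gives

$$\mathbb E\int_0^\tau\nu\,dt\le10\varepsilon.\tag{13}$$

By (12) and (13),
$$\mathbb E|\Pi(x_\tau-x_0)|\le K(T+10\varepsilon)+\sqrt{K(T+10\varepsilon)}.$$
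Thus $|\Pi(x_\tau-x_0)|=1$ has probability $O(\varepsilon^{1/6})$.

On the rest of the tracking event, $\tau=T$ and
$$(K+1)T\le e^\top(y_T-y_0)\le KT+K\int_0^\tau\nu\,dt+\int_0^\tau e^\top CL\,dW_t.$$
Since $|e^\top CL|^2\le\nu$, Markov's inequality and (13) bound the probability of this event by
$$\big(10K\varepsilon+\sqrt{10\varepsilon}\big)/T=O(\varepsilon^{1/6}).$$
None of the constants depends on the control. ∎

The next result shows how little of the noise decoupling condition of [7] is needed.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $x=(z_1,\dots,z_n)$ and $y=z_1$. Suppose that $L_1$ is bounded on $\mathcal K\times\mathbb R^q$. Suppose also that, for some $r\le n$, $F_i=z_{i+1}$ for $i<r$ and $|F_r(0,u)|+|L_r(0,u)|$ is unbounded in $u$. Then Problem 1 is solvable.

*Proof.* Otherwise $\mathcal S^*\subset\mathcal K$, and the right-hand side of (3) is bounded. Hence, whenever $z_i$ vanishes on $\mathcal S^*$, both $F_i$ and $L_i$ are bounded on $\mathcal S^*\times\mathbb R^q$. A linear function bounded on a subspace vanishes there. By induction $z_1,\dots,z_r$ vanish on $\mathcal S^*$. Then $F_r(0,\cdot)$ and $L_r(0,\cdot)$ are bounded, a contradiction. ∎

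For instance, the corollary applies to

$$dz_i=z_{i+1}\,dt+L_i(z,u)\,dW_t\quad(i<n),\qquad dz_n=u\,dt+L_n(z,u)\,dW_t\tag{14}$$

whenever Assumption 1 holds and $L_1$ is bounded. The coefficients $L_2,\dots,L_n$ may depend on the whole state and grow arbitrarily fast in $u$. Here (3) successively yields $e_n,\dots,e_1\in\mathcal S^*$, so $\mathcal S^*=\mathbb R^n$.

### A. Zero dynamics and internal behaviour

Suppose that $C\mathcal S^*=\mathbb R^p$, and let $P,Q,\mathcal N$ be associated with $\mathcal S^*$. For constant $\zeta\in\mathcal S^*$, let $\mathcal G_\zeta$ be the generator of (8) with $\bar u=0$. We call this equation with $\zeta=0$ the *reduced zero dynamics*. Its dimension is $n-\dim\mathcal S^*$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $C\mathcal S^*=\mathbb R^p$. Take the data of Problem 1, any continuous $\zeta_R:\mathbb R_{\ge0}\to\mathcal S^*$ with $C\zeta_R=y_R$, and any $T,\varepsilon>0$. There is a hybrid controller with randomised sampling instants that achieves (2) and has the following properties.

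1. $Qx_t-\zeta_R(t)\to0$ in probability as $t\to\infty$.
2. If $Qx_0=\zeta_R(0)$, then $\mathbb P(|x_t-\bar x_t|>\varepsilon)\le\varepsilon$ for every $t\in[0,T]$. Here $\bar x$ is the idealistic trajectory with $\zeta=\zeta_R$ and $\bar u=0$.
3. Suppose that $\zeta_R$ is bounded. Suppose also that there are a nonnegative, radially unbounded $V\in C^2(\mathcal N)$ and $\alpha_1,\alpha_2>0$ with $\mathcal G_\zeta V\le-\alpha_1V+\alpha_2$ for all $\zeta\in\mathcal S^*$ within distance one of the range of $\zeta_R$. Then $x_t$ is bounded in probability.

The proof is in Appendix B. If $\mathcal S^*=\mathbb R^n$, the hypothesis on $V$ is void and $\bar x=\zeta_R$ is deterministic. Thus (14) can be practically feedback linearised, in the sense of [7, Problem 2], on every finite horizon.

*Remark 1.* For linear systems, the reduced zero dynamics is the part that a controller can influence only through the output. Indeed, $PF$ and $PL$ then vanish on $(\mathcal S^*\cap\mathcal K)\times\mathbb R^q$. Under any control, $Px_t$ solves an equation whose coefficients depend only on $Px_t$ and $y_t$.

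### B. The normal form with the input in the diffusion

We now consider the case discussed in [7, Section V-C], namely the stochastic normal form with no term quadratic in the input:

$$\begin{aligned}dz_i&=z_{i+1}\,dt,\qquad i=1,\dots,r-1,\\ dz_r&=(c_d(x)+b_d(x)u)\,dt+(c_s(x)+b_s(x)u)\,dW_t,\\ d\tilde z&=p_d(x)\,dt+p_s(x)\,dW_t,\qquad y=z_1.\end{aligned}\tag{15}$$

Here $x=(z_1,\dots,z_r,\tilde z)$ and $u\in\mathbb R$. Assumptions 1 and 2 are not imposed.

**Theorem 3.** Suppose that the six coefficient maps in (15) are globally Lipschitz and that $b_d^2+b_s^2>0$ everywhere. If $r\ge2$, then Problem 1 is solvable.

The proof is in Appendix C. The restriction on $r$ is needed: for $dy=u\,dt+u\,dW_t$ we have $\mathcal S^*=\{0\}$, and Theorem 1 rules out tracking.

*Remark 2.* Tracking may require infinite expected energy. Theorem 3 applies to $dy=z\,dt$, $dz=u\,dW_t$. Yet every control with $\mathbb E\int_0^1u_t^2\,dt<\infty$ gives $\mathbb Ey_t=y_0+z_0t$ on $[0,1]$. This is why criteria based on square-integrable controls do not detect the property studied here.

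## VI. Illustrative Examples

The first two examples show noise making path-wise control easier. The last two show the limits of the theory.

**Example 1.** *(Input noise can restore tracking.)* Consider
$$dz_1=z_2\,dt+k_1z_3\,dW_t,\quad dz_2=z_3\,dt+k_2u\,dW_t,\quad dz_3=u\,dt,\quad y=z_1.$$
Recursion (6) gives $\mathcal S_1=\operatorname{span}\{e_3,k_2e_2\}$. If $k_1\ne0$ and $k_2=0$, it stops there, so tracking is impossible however small $k_1$ is. If $k_2\ne0$, the pair $(x,u)=(e_2,0)$ adds $e_1$. If $k_1=0$, Corollary 1 applies. Hence Problem 1 is solvable if and only if $k_1=0$ or $k_2\ne0$.

**Example 2.** *(Noise can remove an unstable zero dynamics.)* Let $\ell$ be smooth and Lipschitz with $\ell(0)=0$, and consider
$$dz_1=z_2\,dt,\quad dz_2=u\,dt,\quad dz_3=(z_1+z_3)\,dt+\ell(z_2)\,dW_t,\quad y=z_1.$$
In the sense of [7], the relative degree is two and the zero dynamics is $\dot z_3=z_3$. If $\ell\equiv0$ and $z_3(0)>\varepsilon$, keeping $|y_t|<\varepsilon$ forces $z_3\to\infty$.

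Now let $\ell$ be unbounded, however slowly it grows. Corollary 1 gives $C\mathcal S^*=\mathbb R$, and (3) then yields $e_2,e_1,e_3\in\mathcal S^*$. By Theorem 2, the output can be kept almost surely in any funnel around zero containing $y_0$, while the whole state tends to zero in probability.

**Example 3.** *(Assumption 2 cannot be dropped.)* Consider
$$dy=z\,dt,\qquad dz=u^2\,dt+u\,dW_t.$$
Assumption 1 holds. By the argument of Corollary 1, every conditioned invariant subspace is mapped onto $\mathbb R$. However, $e^{-2z_t}$ is a nonnegative local martingale under every control, so $\mathbb P(\inf_tz_t<z_0-a)\le e^{-2a}$. Steeply descending ramps therefore cannot be tracked. This also shows that Theorem 3 fails in general if a quadratic input term is allowed.

**Example 4.** *(The criterion fails for three Brownian motions.)* Let $dy=z\,dt$ and $dz=u\,dW_t$, with $y,z,W_t\in\mathbb R^3$ and $u$ scalar. Applying (6) to each noise channel gives the whole state space. Take $y_0=0$ and $z_0\ne0$. The process $z$ is a time-changed three-dimensional Brownian motion, so it never vanishes. Set
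$$\Phi=9|z|^{-1/2}-y^\top z\,|z|^{-3/2}.$$
For $|y|\le1$ we have $\Phi\ge8|z|^{-1/2}$, and the Laplacian of $\Phi$ in $z$ is $\frac94|z|^{-7/2}(y^\top z-|z|)\le0$. Thus $\Phi+\int_0^t|z_s|^{1/2}ds$, stopped when $|y|=1$, is a nonnegative supermartingale and has bounded paths. If $|y|$ never reached one, $|z|$ would be bounded below and the integral would diverge. Hence $|y|$ reaches one almost surely under every control.

## VII. Conclusions

For systems with one Brownian motion and a linear output, under Lipschitz and symmetry assumptions, one subspace decides whether path-wise tracking is possible. When its image is the output space, causal piecewise-constant feedback achieves any prescribed accuracy with probability one, and internal boundedness in probability follows from a Lyapunov condition on the quotient. Otherwise, even a ramp cannot be tracked. Neither noise entering ahead of the input nor an input entering the diffusion is in itself an obstruction. Examples 3 and 4 show that asymmetric drifts and higher-dimensional noise require a different criterion.

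## Appendix

### A. Proof of Lemma 2

Below, $M$ denotes constants depending only on $\rho$, the system and the projections. Note that $J\le3\rho/h$. Let the $j$-th manoeuvre end at $\tau_j\le t_j+h^2$. The event $\Omega_h$ that all manoeuvres succeed has probability at least $1-3\rho h$.

Let $d_j=x_{\tau_j}-x_{t_j}-v_j$ if this vector has norm at most $h^2$, and $d_j=0$ otherwise. Define an adapted process $\hat x$, with $\hat x_{0-}=x_0$, as follows:

- on $[t_j,\tau_j)$ it equals $\zeta(t_j)+P\hat x_{t_j-}$;
- at $\tau_j$ it equals $\zeta(t_j)+P\hat x_{t_j-}+d_j$;
- on the rest of the cell it solves (1) with input $\bar u(t_j)$.

By induction and path-wise uniqueness, on $\Omega_h$ we have $\hat x=x$ on $H$ and $\hat x_{t_j-}=x_{t_j}$.

Let $\chi$ be the indicator of $H$, and put
$$I_t=\int_0^t\chi_s\big(F(\hat x_s,\bar u(s))\,ds+L(\hat x_s,\bar u(s))\,dW_s\big).$$
For $t$ in the $j$-th cell,

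$$P\hat x_t=Px_0+PI_t+\sum_{\tau_i\le t}Pd_i,\qquad Q\hat x_t=\zeta(t_j)+Q(I_t-I_{t_j})+\chi_tQd_j.\tag{16}$$

The coefficients have linear growth and $\sum|d_i|\le3\rho h$. The Burkholder–Davis–Gundy and Gronwall inequalities therefore give $\mathbb E\sup_t(|\hat x_t|^4+|\bar x_t|^4)\le M$.

It follows that the oscillations of $I$ and $\eta$ on one cell have fourth moments at most $Mh^2$. Summing over the cells, their maximal oscillations have fourth moments at most $Mh$. By (16),

$$\mathbb E\sup_t|Q\hat x_t-\zeta(t)|^2\le M(\sqrt h+\omega^2).\tag{17}$$

Set $\varphi(t)=\mathbb E\sup_{s\le t}|P\hat x_s-\eta_s|^2$. Subtract (8) from the first identity in (16). Using the Lipschitz property, (17) and $\int_0^T(1-\chi_s)\,ds\le3\rho h$, we obtain
$$\varphi(t)\le M(\sqrt h+\omega^2)+M\int_0^t\varphi(s)\,ds.$$
Hence

$$\mathbb E\sup_t|\hat x_t-\bar x_t|^2\le M(\sqrt h+\omega^2).\tag{18}$$

On $\Omega_h$, this controls every part of $\Delta$ except the output during manoeuvres. For $t\in[t_j,\tau_j]$, (7) gives
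$$|C(x_t-\bar x_t)|\le c|Cv_j|+h^2+|C(x_{t_j}-\bar x_{t_j})|+|C(\bar x_{t_j}-\bar x_t)|.$$
For $j=0$ the first and third terms vanish. For $j\ge1$, continuity of $C\zeta$ gives
$$Cv_j=C\big(\zeta(t_j-)-Q\hat x_{t_j-}\big),\qquad C(x_{t_j}-\bar x_{t_j})=C(\hat x_{t_j-}-\bar x_{t_j-}).$$
These terms are controlled, uniformly in $j$, by (17) and (18). The last term is at most $\omega$ plus the maximal oscillation of $\eta$. Thus $\mathbb E[\Delta^2\mathbf 1_{\Omega_h}]\to0$ uniformly as $h+\omega\to0$, and the claim follows. ∎

### B. Proof of Theorem 2

Assume $\varepsilon\le1$. We use the attempts in the proof of Theorem 1, now with $\varepsilon_i\le2^{-i}\varepsilon$.

In attempt $i$ take $h=(s'-s)/m$ and the interior partition points
$$s+(j-1+\theta_i)h,\qquad j=1,\dots,m.$$
The $\theta_i$ are uniform on $[1/3,2/3]$ and independent of each other and of $W$. Since Lemma 2 is uniform in the partition, $m$ can be chosen without reference to $\theta_i$. The first manoeuvre is void, because $\zeta(s)=Qx_s$. Hence any given time falls within a manoeuvre with conditional probability at most $3h$.

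Call the attempt *good* if $\Delta\le\varepsilon_i$. Under the hypotheses of item 3, require also that $V(Px_{s'})\le V(\eta_{s'})+1$. For bounded data, $\eta_{s'}$ has bounded second moment, and $V$ is uniformly continuous on compact sets. We can therefore choose $m$ so that $3h\le\varepsilon_i$ and the attempt is good with conditional probability at least $1-\varepsilon_i$. Property (2) still holds, and the first attempt gives item 2.

At each time $lT$, $l=0,1,\dots$, an attempt with index $i>l$ starts. Let $G_l$ be the event that it is good, and let $\eta^l$ be its solution of (8). Then $\mathbb P(G_l^c)\le2^{-l-1}$. On $G_{l-1}$ we have $|Qx_{lT}-\zeta_R(lT)|\le\|Q\|2^{-l}$. By (11), the same bound holds for $|\zeta-\zeta_R|$ throughout the next attempt. Thus, for $l\ge1$ and each $t\in[lT,(l+1)T]$,

$$\mathbb P\big(|x_t-\zeta_R(t)-\eta_t^l|>(1+\|Q\|)2^{-l}\big)\le2^{1-l}.\tag{19}$$

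As $Q\eta^l=0$, item 1 follows.

For item 3, take $k$ with $\|Q\|2^{-k}\le1$. For $l>k$, Itô's formula gives, on $G_{l-1}$,

$$\mathbb E[V(\eta_t^l)\mid\mathcal F_{lT}]\le e^{-\alpha_1(t-lT)}V(Px_{lT})+\alpha_2/\alpha_1.\tag{20}$$

For $M>0$ define
$$A_l=\{V(Px_{(k+1)T})\le M\}\cap G_k\cap\dots\cap G_{l-1}\in\mathcal F_{lT},\qquad a_l=\mathbb E[V(Px_{lT})\mathbf 1_{A_l}].$$
Then $a_{k+1}\le M$ and $a_{l+1}\le e^{-\alpha_1T}a_l+\alpha_2/\alpha_1+1$. So $(a_l)$ is bounded, and by (20) so is $\mathbb E[V(\eta_t^l)\mathbf 1_{A_l}]$, uniformly in $l$ and $t$.

Choosing first $k$ and then $M$ large makes $\mathbb P(A_l^c)$ and the bound in (19) arbitrarily small, uniformly in $l>k$. Markov's inequality and radial unboundedness of $V$ then give the required bound on $x_t$ for $t\ge(k+1)T$. On the remaining compact interval it follows from continuity of the paths. ∎

### C. Proof of Theorem 3

We first show that $\mathcal R=\operatorname{span}\{e_r\}$ is steerable. Since $r\ge2$, we have $\mathcal R\subset\mathcal K$. Let $P,Q$ be the coordinate projections.

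Fix $\delta\in(0,1)$, an initial state and a displacement $v\ne0$. Let $\rho$ be the least integer bounding $|x_0|$ and $|v|$. Let $z^*$ be the $r$-th coordinate of $x_0+v$. Choose the sign $\varsigma$ so that $U_t=\varsigma(z_r(t)-z^*)$ starts at $|v|$.

Set $M=4\rho/\delta$. The manoeuvre stops at the first time $\tau$ at which
$$U_t=0,\quad\text{or}\quad U_t=M,\quad\text{or}\quad|P(x_t-x_0)|=\delta,\quad\text{or}\quad t=t^*.$$
Until then the state lies in a compact set depending only on $\rho$ and $\delta$. On this set the coefficients of $Px_t$ are bounded and independent of $u$. We can thus fix $t^*\le\delta$ so that the third alternative has probability at most $\delta/3$ under every control. On the same set, $\max\{|b_d|,|b_s|\}\ge\beta$ for some $\beta>0$.

Apply $u=-k\varsigma\operatorname{sgn}b_d$ whenever $|b_d|\ge\beta$. Otherwise keep the previous value, starting with $u=k$ if necessary. Between consecutive switches $b_d(x_t)$ crosses $[-\beta,\beta]$, so there are finitely many switches.

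Let $\phi(U)=U-U^2/(4M)$, so that $\phi'\in[1/2,1]$ on $[0,M]$. The drift of $\phi(U_t)$ is
$$\phi'(U_t)\,\varsigma\,(c_d+b_du)-\frac{(c_s+b_su)^2}{4M}.$$
Where $|b_d|\ge\beta$, it is at most $O(1)-\beta k/2$. Elsewhere it is at most $O(k)-\beta^2k^2/(4M)$. For large $k$ it is therefore at most $-\Lambda$, where $\Lambda=3\rho/(\delta t^*)$. Hence
$$\mathbb E\phi(U_\tau)+\Lambda\,\mathbb E\tau\le\rho.$$
Since $\phi(M)=3M/4$, the second and fourth alternatives each have probability at most $\delta/3$. So $U_\tau=0$, and (7) holds, with probability at least $1-\delta$. This proves steerability.

Now apply Lemma 2 on an interval $[s,s']$, with $\bar u=0$ and $\zeta(t)=\pi(t-s)e_r$, where $\pi$ is a polynomial with rational coefficients. Given $x_s$, the idealistic output is deterministic. It is the $(r-1)$-fold integral of $\pi$, with initial data $z_1(s),\dots,z_{r-1}(s)$. By the Stone–Weierstrass theorem, these outputs are uniformly dense among the continuous functions taking the value $y_s$ at $s$.

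We can therefore repeat the attempts in the proof of Theorem 1. In attempt $i$, choose the first $\pi$ in a fixed enumeration whose idealistic output is within $\varepsilon_i$ of
$$y_R(t)+\frac{s'-t}{s'-s}\,\frac{\psi(t)}{\psi(s)}\,(y_s-y_R(s)),$$
and then choose the partition by Lemma 2. Since $2\varepsilon_i<(1-\alpha)\psi(s')/2$, an attempt with $\Delta\le\varepsilon_i$ is again not aborted. The same Borel–Cantelli argument gives (2). ∎

## References

[1] G. Basile and G. Marro, "Controlled and conditioned invariant subspaces in linear system theory," *J. Optim. Theory Appl.*, vol. 3, 1969.

[2] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, 1983.

[3] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[4] R. Marino, W. Respondek, and A. J. van der Schaft, "Almost disturbance decoupling for single-input single-output nonlinear systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

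[5] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[6] A. Mellone and G. Scarciotti, "Output regulation of linear stochastic systems," arXiv:2104.11675, 2021.

[7] A. Mellone and G. Scarciotti, "Stochastic relative degree and path-wise control of nonlinear stochastic systems," *IEEE Trans. Autom. Control*; arXiv:2205.02759, 2022.

[8] Z. Pan and T. Başar, "Backstepping controller design for nonlinear stochastic systems under a risk-sensitive cost criterion," *SIAM J. Control Optim.*, vol. 37, 1999.

[9] S. Peng, "Backward stochastic differential equation and exact controllability of stochastic control systems," *Progr. Natur. Sci.*, vol. 4, 1994.

[10] D. Goreac, "A Kalman-type condition for stochastic approximate controllability," *C. R. Math. Acad. Sci. Paris*, vol. 346, 2008.

[11] Y. Wang, D. Yang, J. Yong, and Z. Yu, "Exact controllability of linear stochastic differential equations and related problems," arXiv:1603.07789, 2016.

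[12] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.

[13] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, 1985.

[14] R. M. Dudley, "Wiener functionals as Itô integrals," *Ann. Probab.*, vol. 5, 1977.

[15] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Mem. Amer. Math. Soc.*, no. 6, 1951.
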